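\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp bounds for matrix completion: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klopp showed in 2015 that a truncated version of \texttt{softImpute} estimates a
bounded low rank matrix from noisy, non-uniformly sampled entries with no
logarithmic loss in the rate. We give a short and self-contained proof of her
theorem. Peeling, Talagrand's concentration inequality, symmetrization and the
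contraction inequality are replaced by one exponential moment bound, which is
proved by changing one entry at a time. The resulting statement is slightly
stronger than the original one. We also prove, by a direct count of walks, the
spectral norm estimate that puts the bound in closed form.
\end{abstract}

\noindent\textit{Keywords}: matrix completion, singular value thresholding,
restricted strong convexity.

\section{Introduction}

In the matrix completion problem one sees noisy versions of a few randomly chosen
entries of a matrix $M_0\in\R^{m_1\times m_2}$ and wants to estimate all of them.
When $M_0$ has low rank, this can be done by methods based on the nuclear norm
\cite{CR,KLT,NW,Klopp14}. A practical one is the \texttt{softImpute} algorithm of
Mazumder et al.\ \cite{MHT}, which repeatedly thresholds singular values.

The error bounds of \cite{KLT,NW,Klopp14} exceed the minimax lower bound by a
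logarithmic factor. In \cite{Klopp15}, Klopp removed this factor for a truncated
version of \texttt{softImpute}, in the model where the entries are revealed
independently. For bounded entries and noise, and a common sampling probability
$p$ which is not too small, her estimator satisfies, with high probability,
\begin{equation}\label{rate}
\frac{\|\hat M-M_0\|_2^2}{m_1m_2}\lesssim\frac{\rank(M_0)}{p\min(m_1,m_2)}.
\end{equation}
She derives \eqref{rate} from a general theorem, \cite[Theorem 2]{Klopp15}, which
allows unequal sampling probabilities. Our purpose is to prove this theorem and its
closed form, \cite[Theorem 5]{Klopp15}, by elementary means.

\subsection{Contributions and Related Work}

The hard part of the general theorem is restricted strong convexity: a bounded
matrix of approximately low rank cannot be small on the observed set $\Omega$ and
large overall. Following \cite{NW,Klopp14}, the proof in \cite{Klopp15} cuts the set
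of such matrices into infinitely many shells. On each shell it applies Talagrand's
inequality, then symmetrization, then contraction, and finally it sums the failure
probabilities. This scheme is still in use. Liu and Weng \cite{LW} obtain sharp
rates for sampling with replacement with a different peeling, and Fouda et al.\
\cite{FLO} use the peeling of \cite{Klopp15}.

We replace the whole scheme by one inequality. In the notation of
Section~\ref{notation}, for every nonempty compact set $T$ of matrices with entries
in $[-1,1]$,
\begin{equation}\label{key}
\log\bE\exp\max_{A\in T}\Big\{\tfrac12\|A\|_\Pi^2-\|A_\Omega\|_2^2\Big\}
\le 2\,\bE\max_{A\in T}\langle\Sigma_R,A\rangle .
\end{equation}
The left side is an exponential moment and the right side is a plain expectation, so
Markov's inequality is the only tail bound needed. The reason behind \eqref{key} is
monotonicity. Observing one more entry can only lower the maximum on the left, and
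by at most $1$. For such a function, the logarithm of the exponential moment is at
most the mean under \emph{halved} sampling probabilities. At these probabilities the
process is centered, and a comparison of two maximizers bounds its mean. Both steps
fit in a single induction over the entries.

The general theorem then follows from \eqref{key} and the singular value
decomposition alone. It holds at every confidence level, and the additive term
$\log d$ of \cite[Theorem 2]{Klopp15} is not needed.

Several ingredients are borrowed. The deterministic part of our proof is the usual
decomposition argument for the nuclear norm \cite{RFP,KLT,NW}, condensed from
\cite{Klopp15}. Rescaling to a single sphere is the standard device for star-shaped
classes \cite{BBM,Mendelson}. The comparison of two maximizers comes from the proof
of the contraction inequality, see \cite[Theorem 4.12]{LT} and \cite{Maurer}.
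Inequalities of the same shape as \eqref{key} were proved by Vitale \cite{Vitale}
for Gaussian processes, and by Augeri \cite[Proposition 2.4]{Augeri} for the uniform
measure on the cube, using optimal transport. Kanade et al.\ \cite{KRV} bound
exponential moments of the offset processes of \cite{LRS} without Talagrand's
inequality, by means of an exponential Efron--Stein inequality. We have not seen
\eqref{key} or its one-induction proof elsewhere. They are the contribution of this
paper.

For the closed form, \cite{Klopp15} quotes the spectral norm bounds of Bandeira and
van Handel \cite{BvH}, whose proof uses Slepian's lemma and Gaussian concentration.
These bounds are what removes the logarithm, so we prove the version we need
(Lemma~\ref{norm}) instead of quoting it. Up to constants, that lemma is theirs. Our
count divides the steps of a walk into two types, as Sinai and Soshnikov do in
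\cite{SS}. It is a combinatorial relative of the recent arguments with creation and
annihilation operators in \cite{BKNPW,Meller}.

\subsection{Organisation of the paper}

Section~\ref{prelim} fixes the model and the notation. Section~\ref{svt} recalls the
algorithm and states the bounds. Appendices~\ref{proof-general} and~\ref{proof-key}
together form the complete proof of the general theorem. Appendix~\ref{proof-norm}
is needed only for the closed form.

\section{Preliminaries}\label{prelim}

\subsection{Model and sampling scheme}

The setting is that of \cite{Klopp15}. The data form the matrix $Y$ with entries
\[
Y_{ij}=\eta_{ij}\big((M_0)_{ij}+\xi_{ij}\big),
\]
where $\eta_{ij}$ is a Bernoulli variable with mean $\pi_{ij}$, and all the variables
$\eta_{ij}$, $\xi_{ij}$ are independent. The observed set is
$\Omega=\{(i,j):\eta_{ij}=1\}$.

\begin{Assumption}\label{noise}
For some $b>0$ and all $(i,j)$, we have $\bE\xi_{ij}=0$, $\bE\xi_{ij}^2=\sigma^2$
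and $|\xi_{ij}|\le b$.
\end{Assumption}

\begin{Assumption}\label{sampling}
For some $p>0$ and all $(i,j)$, we have $\pi_{ij}\ge p$.
\end{Assumption}

We write $L$ for an upper bound on all row sums and column sums of $(\pi_{ij})$, and
$n=\sum_{i,j}\pi_{ij}$ for the mean number of observations.

\subsection{Notation}\label{notation}

\begin{itemize}
\item $r=\rank(M_0)$, $m=\min(m_1,m_2)$, $M=\max(m_1,m_2)$, $d=m_1+m_2$, and
$x\vee y=\max(x,y)$. The letter $C$ denotes absolute constants.
\item $\|A\|_2$, $\|A\|_*$ and $\|A\|$ are the Frobenius, nuclear and operator norms,
and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. With $\langle A,B\rangle=\tr(A^TB)$, one has
$|\langle A,B\rangle|\le\|A\|\,\|B\|_*$ and $\|B\|_*\le\sqrt{\rank(B)}\,\|B\|_2$.
\item $\|A\|_\Pi^2=\sum_{i,j}\pi_{ij}A_{ij}^2$. This is $\|A\|^2_{L_2(\Pi)}$ in
\cite{Klopp15}. Under Assumption~\ref{sampling}, $p\|A\|_2^2\le\|A\|_\Pi^2$.
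\item $A_I$ agrees with $A$ on the index set $I$ and vanishes on the complement
$\bar I$.
\item If $H=\sum_js_ju_jv_j^T$ is a singular value decomposition, then
$S_\lambda(H)=\sum_j(s_j-\lambda)_+u_jv_j^T$.
\item $\Sigma=(\eta_{ij}\xi_{ij})$ and $\Sigma_R=(\eta_{ij}\epsilon_{ij})$, where the
$\epsilon_{ij}$ are independent uniform signs, independent of $\Omega$. We put
$\rho=\bE\|\Sigma_R\|$.
\end{itemize}

\section{The Singular Value Thresholding Algorithm}\label{svt}

\subsection{Algorithm}

Algorithm 1 of \cite{Klopp15} takes a threshold $\lambda>0$ and a number $a>0$ with
$\|M_0\|_\infty\le a$. It starts from $M^{old}=0$ and repeats the following steps.
\begin{itemize}
\item[(i)] Set $M^{new}=S_\lambda\big(Y+(M^{old})_{\bar\Omega}\big)$.
\item[(ii)] If $\|(M^{new}-M^{old})_{\bar\Omega}\|<\lambda/3$ and
$\|M^{new}-M^{old}\|_\infty<a$, stop and return $\hat M=M^{new}$.
\item[(iii)] Otherwise clip the entries of $M^{new}$ to $[-a,a]$ and call the result
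$M^{old}$.
\end{itemize}
Since $\|M^{old}\|_\infty\le a$ throughout, the output satisfies
\begin{equation}\label{sup}
\|\hat M-M_0\|_\infty\le3a .
\end{equation}

\begin{remark}
Our bounds, like those proved in \cite{Klopp15}, concern the matrix returned when the
test (ii) is passed. This proviso cannot be dropped, because the loop need not stop.
Take $p=1$, no noise, $a=1$, $\lambda=5$ and
\[
M_0=\begin{pmatrix}0&\mathbf 1^T\\ \mathbf 1&0.15\,\mathbf 1\mathbf 1^T\end{pmatrix},
\qquad \mathbf 1=(1,\dots,1)^T\in\R^{100}.
\]
The nonzero eigenvalues are $20$ and $-5$, and the leading unit eigenvector has
first coordinate $1/\sqrt5$. At every pass $M^{new}=S_5(M_0)$ has corner entry $3$,
so (ii) fails.
\end{remark}

\subsection{Upper bound on the estimation error}

Here is the general theorem. Its proof is in Appendix~\ref{proof-general}.

\begin{Theorem}\label{general}
Suppose that Assumption~\ref{sampling} holds and $\|M_0\|_\infty\le a$. For each
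$t>0$ there is an event of probability at least $1-e^{-t}$ on which
$\lambda\ge3\|\Sigma\|$ implies
\begin{equation}\label{bound-t}
\|\hat M-M_0\|_\Pi^2\le C\big\{p^{-1}r(\lambda^2+a^2\rho^2)+a^2t\big\}.
\end{equation}
Moreover, on an event of probability at least $1-1/d$, $\lambda\ge3\|\Sigma\|$
implies
\begin{equation}\label{bound-d}
\|\hat M-M_0\|_\Pi^2\le Cp^{-1}\big\{r(\lambda^2+a^2\rho^2)+a^2\big\}.
\end{equation}
\end{Theorem}

Theorem 2 of \cite{Klopp15} is \eqref{bound-d} with an extra term $\log d$ inside the
braces and with probability $1-8/d$. It is therefore contained in
Theorem~\ref{general}.

To make the bound explicit we need the sizes of $\|\Sigma\|$ and $\rho$. Both come
from the next lemma, proved in Appendix~\ref{proof-norm}.

\begin{lemma}[cf.\ \cite{BvH}]\label{norm}
Let $W$ be an $m_1\times m_2$ matrix with independent centered entries such that
$|W_{ij}|\le b$. Suppose that every row sum and column sum of $(\bE W_{ij}^2)$ is at
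most $v$. Then, for every integer $k\ge1$,
\[
\bE\|W\|^{2k}\le m\,(8v+32kb^2)^k .
\]
If the entries have symmetric distributions, then
$\bE\|W\|^{2k}\le m\,(4v+8kb^2)^k$.
\end{lemma}

For $W=\Sigma_R$, take $v=L$, $b=1$ and $k=1+\lfloor\log m\rfloor$. Jensen's
inequality gives
\begin{equation}\label{rho}
\rho^2\le e\,(4L+8+8\log m).
\end{equation}
For $W=\Sigma$, take $v=\sigma^2L$ and $k=\lceil\frac52\log d\rceil\le4\log d$. By
Markov's inequality, except with probability $m(4/9)^k\le1/d$,
\[
\|\Sigma\|\le\tfrac32\sqrt{8\sigma^2L+32kb^2}\le3\sigma\sqrt{2L}+12\,b\sqrt{2\log d}.
\]
So $\lambda\ge3\|\Sigma\|$ holds with probability at least $1-1/d$ for
\begin{equation}\label{lambda}
\lambda=3\big(3\sigma\sqrt{2L}+c^*b\sqrt{2\log d}\big),\qquad c^*=12 .
\end{equation}
This is the threshold of \cite{Klopp15}, where the absolute constant $c^*$ is left
unspecified. We recover \cite[Theorem 5]{Klopp15}.

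\begin{Theorem}\label{closed}
Suppose that Assumptions~\ref{noise} and~\ref{sampling} hold, that
$\|M_0\|_\infty\le a$, and that $\lambda$ is given by \eqref{lambda}. With
probability at least $1-2/d$,
\[
p\,\|\hat M-M_0\|_2^2\le\|\hat M-M_0\|_\Pi^2
\le Cp^{-1}r\big\{(a\vee\sigma)^2L+a^2\log m+b^2\log d\big\}.
\]
\end{Theorem}

\begin{proof}
For $r\ge1$ and $m\ge2$, insert \eqref{rho} and \eqref{lambda} in \eqref{bound-d} and
use $1\le2\log m$. For $r=m=1$, \eqref{sup} gives $\|\hat M-M_0\|_\Pi^2\le9a^2L$. For
$r=0$, inequality \eqref{basic} below gives $\hat M=M_0$ as soon as
$\lambda\ge3\|\Sigma\|$.
\end{proof}

Since $\sigma\le b$ and $n\le mL$, the rate \eqref{rate} follows.

\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{closed}, let $n\ge m\log d$. With probability at least
$1-2/d$,
\[
\frac{\|\hat M-M_0\|_2^2}{m_1m_2}\le\frac{C\,r\,(a\vee b)^2L}{p^2m_1m_2}.
\]
If $\pi_{ij}\le\mu p$ for all $(i,j)$, one may take $L=\mu pM$, and the right side
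becomes $C\mu\,r(a\vee b)^2/(pm)$.
\end{Corollary}

A minimax lower bound of order $r/(pm)$, for Gaussian noise, is
\cite[Theorem 8]{Klopp15}, adapted there from \cite{KLT}. It is a separate result and
we do not reprove it.

\begin{remark}
Corollaries 6 and 7 of \cite{Klopp15} use the threshold $\lambda=18b\sqrt{2L}$ and
have content only for $d>8$. In that range Corollary~\ref{cor} holds for this
threshold too. Given the noise, draw independent signs $\epsilon_{ij}$ with means
$\xi_{ij}/b$. These signs are uniform and $\Sigma=\bE(b\Sigma_R\mid\eta,\xi)$, so
$\bE\|\Sigma\|^{2k}\le mb^{2k}(4L+8k)^k$. Since $L\ge\log d>2$, the choice
$k=\lceil2\log d\rceil\le\frac52L$ gives
$\bP(3\|\Sigma\|>\lambda)\le m3^{-k}\le1/d$. Now apply \eqref{bound-d} and
\eqref{rho} as before.
\end{remark}

\appendix

\section{Proof of Theorem \ref{general}}\label{proof-general}

Put $\Delta=\hat M-M_0$ and $\kappa=\sqrt{8r/p}$.

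\medskip
1. We first show that $\lambda\ge3\|\Sigma\|$ implies
\begin{equation}\label{basic}
\|\Delta_\Omega\|_2^2+\frac\lambda3\|\Delta\|_*\le\lambda\kappa\|\Delta\|_\Pi .
\end{equation}
Let $H=Y+(M^{old})_{\bar\Omega}$ at the last pass, so that $\hat M=S_\lambda(H)$, and
let $G=H-\hat M$. The definition of $S_\lambda$ gives $\|G\|\le\lambda$ and
$\langle G,\hat M\rangle=\lambda\|\hat M\|_*$. Also
\[
\Delta_\Omega=\Sigma+(M^{old}-\hat M)_{\bar\Omega}-G,
\]
and each of the first two terms has operator norm at most $\lambda/3$. Taking the
scalar product with $\Delta$, we get
\begin{equation}\label{first}
\|\Delta_\Omega\|_2^2\le\frac{2\lambda}3\|\Delta\|_*
+\lambda\big(\|M_0\|_*-\|\hat M\|_*\big).
\end{equation}
Let $P$ and $Q$ be the orthogonal projectors onto the orthogonal complements of the
column space and the row space of $M_0$. The matrix
$B=\Delta-P\Delta Q=(I-P)\Delta+P\Delta(I-Q)$ has rank at most $2r$, and
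$\|B\|_2\le\|\Delta\|_2$. Hence $2\|B\|_*\le\kappa\|\Delta\|_\Pi$. The matrices $M_0$
and $P\Delta Q$ have orthogonal column spaces and orthogonal row spaces, so their
nuclear norms add. As $\hat M=M_0+P\Delta Q+B$,
\[
\|\hat M\|_*\ge\|M_0\|_*+\|P\Delta Q\|_*-\|B\|_*
\ge\|M_0\|_*+\|\Delta\|_*-2\|B\|_* .
\]
With \eqref{first}, this proves \eqref{basic}.

\medskip
2. The only probabilistic input is the following lemma, proved in
Appendix~\ref{proof-key}.

\begin{lemma}\label{comparison}
Inequality \eqref{key} holds for every nonempty compact set
$T\subset[-1,1]^{m_1\times m_2}$.
\end{lemma}

Put $s=(48\kappa\rho)\vee\sqrt{8t}$ and
\[
T=\big\{A:\ \|A\|_\infty\le1,\ \ \|A\|_\Pi=s,\ \ \|A\|_*\le3\kappa s\big\}.
\]
The right side of \eqref{key} is at most $6\kappa\rho s$. By Markov's inequality,
with probability at least $1-e^{-t}$,
\begin{equation}\label{rsc}
\|A_\Omega\|_2^2\ge\frac{s^2}2-6\kappa\rho s-t\ge\frac{s^2}4
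\qquad\text{for all }A\in T.
\end{equation}
(If $T$ is empty, \eqref{rsc} holds trivially.) Suppose that \eqref{basic} and
\eqref{rsc} hold and that $\|\Delta\|_\Pi>3as$. By \eqref{sup} and \eqref{basic}, the
matrix $s\Delta/\|\Delta\|_\Pi$ lies in $T$. Therefore
\[
\tfrac14\|\Delta\|_\Pi^2\le\|\Delta_\Omega\|_2^2\le\lambda\kappa\|\Delta\|_\Pi .
\]
So \eqref{basic} and \eqref{rsc} always give
$\|\Delta\|_\Pi\le(3as)\vee(4\lambda\kappa)$, which proves \eqref{bound-t}.

\medskip
3. To obtain \eqref{bound-d}, take $t=\log d$. If $r=0$, then $\Delta=0$ by
\eqref{basic}. Let $r\ge1$, and let $K$ be the number of observed entries in a fixed
row or column of length $M$. Then $\|\Sigma_R\|\ge\sqrt K\ge K/\sqrt M$, so
$\rho\ge p\sqrt M$. Thus
\[
p\log d\le2p\sqrt M\le2\rho\le1+r\rho^2,
\]
and \eqref{bound-t} implies \eqref{bound-d}.\qed

\section{Proof of Lemma \ref{comparison}}\label{proof-key}

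Number the entries $1,\dots,N$ and put $q_i=\pi_i/2$. Let $\zeta$ have the law of
$\Sigma_R$ and be independent of $\eta$. Its coordinates are independent, and
$\zeta_i$ takes the values $1$, $-1$, $0$ with probabilities $q_i$, $q_i$, $1-2q_i$.
A subscript on $\bE$ indicates the variables which are integrated out. For
$0\le k\le N$ define
\[
Z_k=\max_{x\in T}\Big\{\sum_{i\le k}2\zeta_ix_i+\sum_{i>k}(q_i-\eta_i)x_i^2\Big\},
\qquad F_k=\bE_\zeta Z_k .
\]
Inequality \eqref{key} says that $\bE e^{F_0}\le e^{F_N}$. So it suffices to show, for
each $k\ge1$, that $\bE_{\eta_k}e^{F_{k-1}}\le e^{F_k}$.

Write $q=q_k$, and let $g(x)$ be the sum of the terms with $i\ne k$, which are the
same in $Z_{k-1}$ and $Z_k$. The values of $Z_{k-1}$ at $\eta_k=0$ and at $\eta_k=1$
are
\[
U=\max_{x\in T}\{g(x)+qx_k^2\}\qquad\text{and}\qquad
V=\max_{y\in T}\{g(y)-(1-q)y_k^2\}.
\]
Clearly $0\le U-V\le1$. Let $x$ and $y$ attain these maxima, and choose
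$\theta\in\{-1,1\}$ with $\theta(x_k-y_k)=|x_k-y_k|$. Since $|x_k+y_k|\le2$,
\begin{align*}
(1-q)U+qV&=(1-q)g(x)+qg(y)+q(1-q)(x_k^2-y_k^2)\\
&\le(1-2q)g(x)+q\{g(x)+2\theta x_k\}+q\{g(y)-2\theta y_k\}\\
&\le\bE_{\zeta_k}Z_k .
\end{align*}
Now average over $\zeta$. With $u=\bE_\zeta U$ and $\delta=\bE_\zeta(U-V)\in[0,1]$,
we get $u-q\delta\le F_k$. Since $e^{-\delta}\le1-\delta/2$ on $[0,1]$,
\[
\bE_{\eta_k}e^{F_{k-1}}=(1-2q)e^u+2qe^{u-\delta}
\le e^u(1-q\delta)\le e^{u-q\delta}\le e^{F_k}.
\]
This proves the lemma.\qed

\section{Proof of Lemma \ref{norm}}\label{proof-norm}

If $W'$ is an independent copy of $W$, then $\bE\|W\|^{2k}\le\bE\|W-W'\|^{2k}$ by
Jensen's inequality. The entries of $W-W'$ have symmetric distributions, with
parameters $2v$ and $2b$. So it is enough to prove the second assertion. We may
assume that $m_1=m$.

We have $\|W\|^{2k}\le\tr(WW^T)^k$. The trace is a sum over the closed walks of length
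$2k$ which start at a row, in the complete bipartite graph of rows and columns. By
symmetry, a walk contributes to the expectation only if it is \emph{even}, that is,
if it uses each of its edges $e$ an even number $2n_e$ of times. Its contribution is
then
\begin{equation}\label{contribution}
\prod_e\bE W_e^{2n_e}\le\prod_e\big(\bE W_e^2\big)\,b^{2(n_e-1)} .
\end{equation}

Fix the starting row. At any moment of a walk, call an edge \emph{open} if it has
been used an odd number of times so far. Each step opens or closes an edge, and an
even walk has $k$ steps of each type. Let $D(u)$ be the current number of open edges
at the vertex $u$, plus $1$ if $u$ is the starting row. Then $D(u)$ is odd exactly
when the walk stands at $u$. With $D$ evaluated just before the step, give the step
$u\to u'$ the weight
\[
\frac1{D(u)}\ \text{ if it closes an edge},\qquad\quad
\big(D(u')+1\big)\,w\ \text{ if it opens one}.
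\]
Here $w=\bE W_e^2$ if the edge $e=uu'$ has not been used before, and $w=b^2$
otherwise.

The factors $1/D(u)$ and $D(u')+1$ cancel along an even walk. Indeed, because $D(u)$
is odd and $D(u')$ is even, they are exactly the factors by which the step multiplies
\[
\Phi=\prod_z\ \prod_{\substack{1\le j\le D(z)\\ j\text{ odd}}}j,
\]
where $z$ runs over all vertices, and $\Phi=1$ both at the start and at the end. So
the product of the weights of an even walk equals the right side of
\eqref{contribution}.

Consider an initial segment of an even walk, ending at $u$. At most $D(u)$ closing
steps are available, so their total weight is at most $1$. If an opening step is
still to come, then fewer than $k$ edges have been used. Each of them has one
endpoint on the side opposite to $u$, so $\sum_{u'}D(u')\le k$ over that side. The
available opening steps therefore have total weight at most
\[
\sum_{u'}w+b^2\sum_{u'}D(u')\le(v+kb^2)+kb^2 .
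\]

There are $m$ starting rows and at most $4^k$ sequences of step types. For each such
choice, sum the product of the weights over the last step, then over the previous
one, and so on. This gives $\bE\tr(WW^T)^k\le m\,4^k(v+2kb^2)^k$.\qed

\end{document}
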